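# Signed counts of stationary points in nondegenerate semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the QP-free algorithm of Li, Yang and Jian allows accumulation at stationary points whose multipliers are not positive semidefinite. In this paper, we count stationary points by the inertia of their multipliers. The data are smooth, the feasible set is compact, and both the constraints and the stationary points are nondegenerate. We prove Morse inequalities involving all stationary points, and a polynomial identity for the counts signed by the parity of the Morse index. On a fixed feasible set, this identity and an evident sign condition are the only restrictions on the signed counts. For linear semidefinite programs of any given dimension, with unrestricted matrix size, we determine all possible signed counts. They are described by uniqueness of the minimizer and maximizer, a Dehn–Sommerville type identity, a parity condition and the same sign condition.

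**MSC:** Primary 90C22; secondary 90C30, 58E05

**Keywords:** nonlinear semidefinite programming; stationary points; Morse inequalities; Dehn–Sommerville relations

## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0,\quad h(x)=0, \tag{1.1}$$

where $x\in\mathbb R^n$, $h$ takes values in $\mathbb R^l$, and $\mathcal A$ takes values in the space $\mathcal S^m$ of real symmetric $m\times m$ matrices. The feasible set is denoted by $\Omega$, and $d=n-l$ is called the dimension. The problem is *linear* if $f,\mathcal A,h$ are affine.

QP-free methods were developed for nonlinear programming by Panier *et al.* [2], and for NLSDP by Aroztegui *et al.* [3] and Li *et al.* [1]. In [1], a rank condition is imposed at every point satisfying the matrix constraint, and the conclusion is that accumulation points are *stationary*: they satisfy the KKT conditions except possibly for the semidefiniteness of the multiplier. This raises a question. Under such a rank condition, which collections of stationary points can a problem have?

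In linear programming the question has a celebrated answer. The stationary points of a generic linear function on a simple $d$-polytope are its vertices. The number $h_q$ of vertices with $q$ negative multipliers does not depend on the objective, and the Dehn–Sommerville relations $h_q=h_{d-q}$ hold (see [4]). Billera and Lee [5] and Stanley [6] determined all possible vectors $(h_q)$. In semidefinite programming, even the number of stationary points depends on the objective.

Several related results are known. Jongen *et al.* [7] developed Morse theory for nonlinear programming. Goresky and MacPherson [8] treated general stratified spaces, and we use their idea of separating tangential and normal Morse data. Berkolaiko and Zelenko [9] obtained Morse inequalities, also involving Gaussian binomial coefficients, for ordered eigenvalues of matrix families; the points contributing there have definite multipliers. Dorsch *et al.* [10] studied generic nondegeneracy in NLSDP. Nie *et al.* [11] counted the complex critical points of a generic linear problem. For $d=3$, the possible numbers of singular boundary points of a generic spectrahedron were determined for $m=4$ in [12, 13] and for $m=5$ in [14]. We know of no earlier classification by multiplier inertia.

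In this paper, $s_{pq}$ counts the stationary points whose multiplier has $p$ positive and $q$ negative eigenvalues, a point of Morse index $i$ having sign $(-1)^i$. Put

$$\phi_q(z)=\prod_{a=0}^{q-1}\bigl(z-(-1)^a\bigr).$$

For smooth, compact, nondegenerate problems (assumptions A1–A3 below), we prove Morse inequalities which imply that

$$\sum_{p,q}s_{pq}\,z^p\phi_q(z)$$

does not depend on the objective, and we prove a converse. Our main result, Theorem 4.1, gives necessary and sufficient conditions for an integer array $(s_{pq})$ to arise from a linear problem of dimension $d$ satisfying A1–A3, with $m$ unrestricted. It is a semidefinite counterpart, for signed counts, of the theorem of [5, 6].

Section 2 contains the definitions and local results. Section 3 proves the Morse inequalities and the counting identity. Linear problems are classified in Section 4. Examples and final remarks follow in Sections 5 and 6.

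## 2 Preliminaries

Write $X=-\mathcal A$, $\langle A,B\rangle=\operatorname{Tr}(AB)$ and

$$d_k=d-\tfrac12k(k+1).$$

The *corank* of a feasible point $x$ is $\dim\ker\mathcal A(x)$. The set of feasible points of corank $k$ is denoted by $S_k$.

**Definition 2.1** ([1]) A feasible point $x$ is *stationary* if there are $\Lambda\in\mathcal S^m$ and $\mu\in\mathbb R^l$ with

$$\nabla f(x)+D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0,\qquad \Lambda\mathcal A(x)=0 .$$

It is a *KKT point* if moreover $\Lambda\succeq0$.

The first assumption is the rank condition of [1], which we need only on $\Omega$.

**A1** For each $x\in\Omega$, the equations $D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0$ and $\Lambda\mathcal A(x)+\mathcal A(x)\Lambda=0$ imply $(\Lambda,\mu)=0$.

**A2** The data are $C^\infty$, and $\Omega$ is nonempty and compact.

Near $x\in S_k$, taking a Schur complement gives a smooth invertible matrix $R$ and a smooth $\mathcal S^k$-valued function $Y$ such that

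$$R^TXR=\operatorname{diag}(I,Y),\qquad Y(x)=0. \tag{2.1}$$

The following lemma identifies A1 with the transversality condition of Shapiro [15].

**Lemma 2.1** *The condition in A1 holds at $x\in S_k$ if and only if $\nabla h(x)$ has rank $l$ and the restriction of $Y$ to $M=\{h=0\}$ is a submersion at $x$. In that case $M$ has local coordinates $(y,Y)\in\mathbb R^{d_k}\times\mathcal S^k$ centered at $x$, in which $S_k=\{Y=0\}$. The point $x$ is stationary if and only if it is critical for $f|_{S_k}$. Its multiplier then has the same numbers of positive and negative eigenvalues as $\partial_Yf(0,0)$.*

*Proof* Diagonalizing $X(x)\succeq0$ shows that $\Lambda X+X\Lambda=0$ is equivalent to $\Lambda X=0$. This means that $\Lambda=U\Lambda_0U^T$, where $U$ consists of the last $k$ columns of $R(x)$. At $x$ we have $DY=U^T(DX)U$. Hence A1 says that $(Y,h)$ is a submersion at $x$, and stationarity says that $Df=\langle\Lambda_0,DY\rangle$ on $T_xM$. ∎

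We call such coordinates *adapted*. Applying the lemma at nearby points, we see that a feasible point $(y,Y)$ is stationary exactly when

$$\partial_yf=0,\qquad(\partial_Yf)\,Y=0. \tag{2.2}$$

**Definition 2.2** A stationary point $x\in S_k$ is *nondegenerate* if its multiplier has rank $k$ and the Hessian of $f|_{S_k}$ at $x$ is nonsingular. Its *type* is $(p,q,i)$, where $p$ and $q$ are the numbers of positive and negative eigenvalues of the multiplier, and the *index* $i$ is the number of negative eigenvalues of this Hessian.

Thus $p+q=k$, and the KKT points are those with $q=0$. By Lemma 2.1, neither A1 nor the types change when a positive definite block of $X$ is eliminated by a Schur complement.

**A3** Every stationary point is nondegenerate.

The *signed count* $s_{pq}$ is the sum of $(-1)^i$ over the stationary points of type $(p,q,i)$, for all $i$. The entries with $p+q=k$ form *level* $k$ of the array $(s_{pq})$.

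**Lemma 2.2** *Suppose that A1–A2 hold. For almost every $c\in\mathbb R^n$, the objective $f+c^Tx$ satisfies A3.*

*Proof* The pairs $(x,c)$ for which $x\in S_k$ is stationary form an $n$-dimensional manifold, locally parametrized by $(x,\Lambda_0,\mu)$. The Hessian is singular exactly at the critical points of the projection to $c$, and Sard's theorem applies. The pairs with $\det\Lambda_0=0$ form a null set, so their image is also null. ∎

**Lemma 2.3** *Let the data be smooth, let $Q\subset\mathbb R^n$ be compact, and let the condition in A1 hold on $Q\cap\Omega$. Suppose that the stationary points in $Q$ of corank at least $k$ are nondegenerate and lie in the interior of $Q$. Then they are finite in number. These hypotheses, and the number of such points of each type, are preserved by sufficiently $C^2$-small perturbations of the data.*

*Proof* The rank condition is open and bounds the multipliers uniformly on $Q$. Hence a limit of stationary points of corank at least $k$, for perturbations tending to zero, is such a point of the original problem. Near this limit, adapted coordinates can be chosen to depend continuously on the data, and $\partial_Yf$ remains nonsingular. So (2.2) reduces to $Y=0$ and $\partial_yf(y,0)=0$. By the implicit function theorem there is exactly one nearby solution, and it has the same type. ∎

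**Lemma 2.4** *Suppose that A1–A2 hold. At a nondegenerate stationary point $x$ of type $(p,q,i)$, there are adapted coordinates in which*

$$f=f(x)+|y_+|^2-|y_-|^2+\langle J,Y\rangle,\qquad J=\operatorname{diag}(I_p,-I_q),\quad y_-\in\mathbb R^i .$$

*Proof* Write $f(y,Y)=f(y,0)+\langle L(y,Y),Y\rangle$, with $L=\int_0^1\partial_Yf(y,tY)\,dt$. The map $T\mapsto TJT^T$ is a submersion at invertible $T$. Hence locally $L=TJT^T$ with $T$ smooth and invertible. Replace $Y$ by $T^TYT$, which preserves (2.1) after changing $R$, and apply the classical Morse lemma to $f(y,0)$. ∎

All homology below is singular homology with coefficients in $\mathbb Z/2$, and $P_t$ denotes the Poincaré polynomial. An open subset of a space with a continuous semiflow is *absorbing* if it is forward invariant and every orbit enters it.

**Lemma 2.5** *The inclusion of an absorbing subset induces an isomorphism in homology.*

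*Proof* The preimages of the subset under the time-$t$ maps form an increasing open cover. Thus the semiflow carries the support of any chain into the subset in finite time. Applying this to cycles gives surjectivity, and applying it to bounding chains gives injectivity. ∎

Let $\binom pb_t$ be the Gaussian binomial coefficient, taken to be zero unless $0\le b\le p$. It is the Poincaré polynomial of the Grassmannian $\mathrm{Gr}_b(\mathbb R^p)$ [16], and it satisfies [17]

$$z^p=\sum_{b=0}^p\binom pb_t\prod_{a=0}^{b-1}(z-t^a). \tag{2.3}$$

## 3 Morse inequalities and the counting identity

The homology of the sublevel sets in $\Omega$ detects only KKT points. To detect the other stationary points, we use the incidence spaces familiar from determinantal varieties:

$$\Omega_j=\{(x,V)\in\Omega\times\mathrm{Gr}_j(\mathbb R^m):V\subset\ker\mathcal A(x)\},\qquad0\le j\le m .$$

The first linear system of the algorithm in [1] supplies a descent flow on all of them.

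**Lemma 3.1** *Suppose that A1–A3 hold. There is a flow on $\Omega$ which lifts to a continuous flow on each $\Omega_j$, and along which $f$ has negative derivative at all nonstationary points. Near each stationary point, in the coordinates of Lemma 2.4, it is*

$$\dot y_+=-y_+,\qquad\dot y_-=y_-,\qquad\dot Y=-JY-YJ. \tag{3.1}$$

*Proof* Call a vector field $v$, defined near $\Omega$ in $M$, admissible if $DX[v]=\Gamma^TX+X\Gamma$ for a smooth matrix function $\Gamma$. Along its orbits,

$$X(x(t))=\Phi(t)^TX(x(0))\Phi(t),\qquad\dot\Phi=\Phi\Gamma,\quad\Phi(0)=I .$$

Its flow therefore preserves $\Omega$, and it lifts to $\Omega_j$ by $V(t)=\Phi(t)^{-1}V(0)$.

System (3.8) of [1], with both scaling matrices equal to the identity, reads on $M$

$$v+D\mathcal A^*\Lambda+\nabla h\,\mu=-\nabla f,\qquad DX[v]=-\tfrac12(\Lambda X+X\Lambda),\qquad\nabla h^Tv=0 .$$

It gives $\nabla f^Tv=-|v|^2-\operatorname{Tr}(\Lambda X\Lambda)$. For the homogeneous system at a point of $\Omega$, this identity forces $v=0$, and A1 then forces $(\Lambda,\mu)=0$. So the system defines a smooth admissible field near $\Omega$. At a nonstationary feasible point, $v\ne0$ and $\nabla f^Tv<0$.

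The field (3.1) is admissible by (2.1). It also strictly decreases $f$ at feasible points other than the origin. Both properties are preserved when the fields are joined by a partition of unity. ∎

In the coordinates of Lemma 2.4, let $Y_{++}$ and $Y_{--}$ be the diagonal blocks of $Y$ of sizes $p$ and $q$. Put

$$\alpha=|y_+|^2+\operatorname{Tr}Y_{++},\qquad\beta=|y_-|^2+\operatorname{Tr}Y_{--}.$$

Then $f=f(x)+\alpha-\beta$, and (3.1) gives $\dot\alpha=-2\alpha$ and $\dot\beta=2\beta$. For small $\varepsilon>0$, let $N_x\subset\Omega_j$ be the open set lying over $\{\alpha<\varepsilon,\ \beta<2\varepsilon\}$.

**Lemma 3.2** *If $x$ has type $(p,q,i)$ and $k=p+q$, then*

$$P_t\bigl(N_x,\,N_x\cap\{\alpha<\beta\}\bigr)=t^{\,i+q(k-j)}\binom p{k-j}_t .$$

*Proof* Both sides vanish if $j>k$, so let $j\le k$. Replacing a subspace of $\ker Y$ by its orthogonal complement identifies $N_x$ with an open subset of $\mathbb R^{d_k}\times C$, where

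$$C=\{(W,Y):W\in\mathrm{Gr},\ Y\succeq0,\ \operatorname{range}Y\subset W\},\qquad\mathrm{Gr}=\mathrm{Gr}_{k-j}(\mathbb R^k).$$

By Lemma 2.5 for the semiflow $(e^{-t}y,e^{-2t}Y)$, we may replace the pair by $(\mathbb R^{d_k}\times C,\{\alpha<\beta\})$. For the semiflow $(e^{-t}y_+,y_-,e^{-t}Y)$, the set $\{\alpha<\beta\}$ is absorbing in $\{y_-\neq0\}\cup\{\langle J,Y\rangle<0\}$. By the Künneth formula, the required polynomial is therefore $t^iP_t(C,C^-)$, where $C^-=\{\langle J,Y\rangle<0\}$.

Let $\mathcal D\subset\mathrm{Gr}$ consist of the subspaces on which $J$ is positive semidefinite. The projections $C\to\mathrm{Gr}$ and $C^-\to\mathrm{Gr}\setminus\mathcal D$ have convex fibers and continuous sections. For the first, take $Y=0$. For the second, take the positive part of $-\Pi_WJ\Pi_W$, where $\Pi_W$ is the orthogonal projector onto $W$. Both projections are thus homotopy equivalences, and $P_t(C,C^-)=P_t(\mathrm{Gr},\mathrm{Gr}\setminus\mathcal D)$.

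The subspaces meeting $0\oplus\mathbb R^q$ trivially are the graphs of linear maps $T:W_0\to\mathbb R^q$ with $W_0\in\mathrm{Gr}_{k-j}(\mathbb R^p)$. They form an open subset of $\mathrm{Gr}$, which is a vector bundle of rank $q(k-j)$ over $\mathrm{Gr}_{k-j}(\mathbb R^p)$. The set $\mathcal D$ is its closed unit ball bundle for the operator norm. Excision and the Thom isomorphism give the formula. ∎

**Theorem 3.1** *Suppose that A1–A3 hold. For each $j$ there is a polynomial $R_j$ with nonnegative integer coefficients such that*

$$\sum_{x\ \mathrm{stationary}}t^{\,i+q(p+q-j)}\binom p{p+q-j}_t=P_t(\Omega_j)+(1+t)R_j(t), \tag{3.2}$$

*where $(p,q,i)$ is the type of $x$.*

*Proof* Let $\gamma_1<\dots<\gamma_r$ be the stationary values, put $\gamma_{r+1}=\infty$, and let $F_\nu=\{(x,V)\in\Omega_j:f(x)<\gamma_\nu\}$. Then $F_1=\emptyset$ and $F_{r+1}=\Omega_j$. Choose $\varepsilon$ so small that the sets $N_x$ are disjoint, that (3.1) holds on their closures, and that $N_x\subset F_{\nu+1}$ when $f(x)=\gamma_\nu$.

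The set $F_\nu\cup\bigcup_{f(x)=\gamma_\nu}N_x$ is absorbing in $F_{\nu+1}$. Indeed, an orbit can leave $N_x$ only where $\beta=2\varepsilon$, and there $f<\gamma_\nu$. Moreover, the projection to $\Omega$ of an orbit in $F_{\nu+1}$ accumulates at a stationary point of value at most $\gamma_\nu$.

By Lemma 2.5 and excision, $P_t(F_{\nu+1},F_\nu)$ is the sum of the polynomials of Lemma 3.2 over the stationary points of value $\gamma_\nu$. The long exact sequences of these pairs give (3.2). ∎

For $j=0$, only KKT points occur in (3.2). A point with $q$ negative multiplier eigenvalues first occurs at $j=q$. Using Euler characteristics, define

$$E_\Omega(z)=\sum_j\chi(\Omega_j)\,\phi_j(z).$$

This polynomial depends only on the constraints.

**Theorem 3.2** *Suppose that the constraints satisfy A1–A2, and let $k_0$ be the largest corank on $\Omega$. An integer array $(s_{pq})_{p+q\le k_0}$ is the array of signed counts of some smooth objective satisfying A3 if and only if*

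$$\sum_{p,q}s_{pq}\,z^p\phi_q(z)=E_\Omega(z) \tag{3.3}$$

*and, in case $d_{k_0}=0$, its entries on level $k_0$ are nonnegative.*

*Proof* In (2.3), put $t=-1$, replace $z$ by $(-1)^qz$, and multiply by $(-1)^{pq}\phi_q(z)$. This gives

$$z^p\phi_q(z)=\sum_j(-1)^{q(p+q-j)}\binom p{p+q-j}_{-1}\phi_j(z).$$

Together with (3.2) at $t=-1$, it proves (3.3). If $d_{k_0}=0$, every point of $S_{k_0}$ has index zero. Hence both conditions are necessary.

Conversely, let the array satisfy the conditions. Start with any objective satisfying A3, and suppose inductively that its counts are correct above level $k$. The coefficient of $z^k$ in (3.3) shows that their sum on level $k$ is also correct.

The set $S_k$ is nonempty by Lemma 2.1. If $d_k>0$, we can modify $f$ near a point of $S_k$ to create any number of pairs of nondegenerate critical points of $f|_{S_k}$, of indices $0$ and $1$. Once there are enough pairs, we can assign a label $(p,q)$ with $p+q=k$ to each critical point, so that the signed number with label $(p,q)$ is $s_{pq}$. If $d_k=0$, this is possible by nonnegativity.

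Near each labeled point, add $\langle L,Y\rangle$ times a cutoff function to $f$, choosing $L$ so that the multiplier has the assigned inertia. This does not change $f|_{S_k}$. All modifications are supported away from the points of higher corank. By Lemmas 2.2 and 2.3, a small linear perturbation restores A3 without changing the counts on levels at least $k$. Downward induction on $k$ completes the proof. ∎

## 4 Linear semidefinite programs

Let $d\ge1$, and let $K$ be the largest integer with $d_K\ge0$. Then $0\le d_K\le K$, and under A1 no feasible point has corank above $K$. We consider four conditions on an integer array $(s_{pq})_{p+q\le K}$.

**C1** For some $a,b\in\{1,\dots,K\}$, we have $s_{a0}=1$ and $s_{0b}=(-1)^{d_b}$. All other entries with $pq=0$ vanish.

**C2** $\displaystyle\sum_{p,q}s_{pq}\,z^p\phi_q(z)=\sum_{p,q}(-1)^{d_{p+q}}s_{pq}\,z^q\phi_p(z)$.

**C3** If $d_K<K$, the sum of the entries on level $K$ is even.

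**C4** If $d_K=0$, the entries on level $K$ are nonnegative.

Condition C2 plays the role of the Dehn–Sommerville relations.

Let $\mathcal S_0^k$ be the space of traceless matrices in $\mathcal S^k$. Let $T_k\subset\mathcal S^m$ consist of the matrices whose largest eigenvalue has multiplicity exactly $k$. It is a submanifold of codimension $\frac12k(k+1)-1$ (see [18]).

**Lemma 4.1** *Suppose that A1–A3 hold. Then the signed counts satisfy C2–C4. If the problem is linear, they also satisfy C1.*

*Proof* Replacing $f$ by $-f$ changes the type $(p,q,i)$ into $(q,p,d_{p+q}-i)$. Thus (3.3) gives C2. Condition C4 is immediate.

Suppose that $d_K<K$. Work in a small neighborhood of $\Omega$ in $M$, and add a small generic constant matrix to $\mathcal A$. This makes $\mathcal A$ transversal to every $T_k$, and it preserves the counts by Lemma 2.3. For $k>K$, the codimension of $T_k$ exceeds $d$, so $T_k$ is not met. Consequently $\mathcal A^{-1}(T_K)$ is a relatively closed submanifold. The function $\lambda_{\max}(\mathcal A)$ is smooth on it, and zero is a regular value by Lemma 2.1. The feasible part of this submanifold is therefore a compact manifold with boundary $S_K$. Hence $\chi(S_K)$ is even. By classical Morse theory, $\chi(S_K)$ is the sum on level $K$, which proves C3.

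In a linear problem, the points with $q=0$ are minimizers. Conversely, a minimizer is stationary, and it has $q=i=0$ by Lemma 2.4. The set of minimizers is convex and finite, so it is one point. Its corank is positive, since $f$ is not constant on $\Omega$. The same argument applies to $-f$, and C1 follows. ∎

**Lemma 4.2** *Let an integer array satisfy C2 and vanish above level $k\ge1$. Let $\sigma$ be its sum on level $k$. Then $\sigma=0$ if $d_k$ is odd, and $\sigma$ is even if $k$ is odd.*

*Proof* The coefficient of $z^k$ in C2 gives $\sigma=(-1)^{d_k}\sigma$. Modulo $2$ we have $\phi_q=(z+1)^q$, and the coefficient of $z^{k-1}$ gives $k\sigma\equiv0$. ∎

To prove sufficiency, we first build nonconvex problems on a sphere and then convert them into linear problems. In Lemmas 4.3–4.6, let $d\ge3$.

Let $\Sigma$ be the unit sphere of $\mathbb R^d$, with *height* $x_d$ and south and north *poles* $-e_d$ and $e_d$. A smooth map $G:\Sigma\to\mathcal S^m$ defines the problem

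$$\min x_d\quad\text{s.t.}\quad G(x)\preceq\tau I,\qquad(x,\tau)\in\Sigma\times\mathbb R. \tag{4.1}$$

We say that $x$ has corank $k$ if $G(x)\in T_k$. Near such a point, restrict $G$ to the invariant subspace of its $k$ largest eigenvalues. In a smooth orthonormal frame, this restriction is $\rho I+Z$ with $Z\in\mathcal S_0^k$.

We call $G$ *transversal* if $Z$ is a submersion at each such point, that is, if $G$ is transversal to every $T_k$. This is equivalent to A1 for (4.1). Then $\Sigma$ has local coordinates $(y,Z)$ centered at $x$, and $Y=(\tau-\rho)I-Z$ gives adapted coordinates for (4.1).

A *stationary point of $G$* is a point $x$, other than a pole, for which $(x,\lambda_{\max}G(x))$ is stationary in (4.1). In these coordinates its multiplier is $-\partial_Zx_d$. This matrix is nonzero and traceless, hence indefinite.

A transversal map is *good* if its stationary points are nondegenerate. It is *plain* if, in addition, both poles have corank one. The array $s(G)$ of a good map counts its stationary points together with the two poles. If the south and north poles have coranks $a$ and $b$, they are given the types $(a,0,0)$ and $(0,b,d_b)$.

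**Lemma 4.3** *Let $G$ be transversal, and let its stationary points of corank at least $k$ be nondegenerate.*

*(1) These points are finite in number. Sufficiently $C^2$-small perturbations fixing the values at the poles preserve the hypotheses and the number of these points of each type.*

*(2) For almost every rotation $O$, the map $G\circ O$ is plain.*

*(3) The perturbed map in (1) can be chosen good.*

*Proof* In the coordinates $\xi=(y,Z)$ at a pole, the corank is constant along rays. The height has a nondegenerate extremum at $\xi=0$, so its radial derivative is nonzero in a punctured neighborhood. Hence small polar caps contain no stationary point of $G$. The coordinates depend continuously on the perturbation, so the same caps work for all small perturbations in (1). Outside the caps, apply Lemma 2.3.

The proof of Lemma 2.2, applied to linear functions on $G^{-1}(T_j)$ for $j\ge2$, gives (2). Here we use that the determinant does not vanish identically on $\mathcal S_0^j$, and that these submanifolds are null sets in $\Sigma$.

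For (3), take $O$ close to the identity in (2). Then restore the values at the poles by a small correction supported in the caps. ∎

The next lemma is the key step.

**Lemma 4.4** *For every good $G$, there is a linear problem of dimension $d$ which satisfies A1–A3 and has signed counts $s(G)$.*

*Proof* The derivatives of $(1-c^Tx)^{-1}$ with respect to $c$ at $c=0$ give nonzero multiples of all monomials in $x$. Hence these functions, with $|c|<\frac14$, span a dense subspace of $C^2(\Sigma)$. By Lemma 4.3, we may assume that

$$G(x)=L(x)+\sum_{\nu=1}^r\frac{B_\nu}{1-c_\nu^Tx},\qquad|c_\nu|<\tfrac14,$$

where the affine term $L$ restores the values at the poles. Adding a scalar function times $I$ changes no corank or type. So we may also assume that $B_\nu\succeq0$. The map $G$ is now defined for $|x|<4$.

Write $x=(x',x_d)$. Choose a polynomial $\varphi=\theta_0+\theta_1x_d+(u_0+x_du_1)^Tx'$ such that $\psi=\varphi+\rho$ and its derivatives along $\Sigma$ vanish at both poles. Here $\rho$ is defined separately near each pole. For $|x|\le2$, consider

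$$\min x_d\quad\text{s.t.}\quad G(x)\preceq\tau I,\qquad|x|^2+\varepsilon\bigl(\varphi(x)+\tau\bigr)=1. \tag{4.2}$$

We first show that (4.2) is equivalent to a linear problem for small $\varepsilon>0$. Eliminating $\tau$ gives

$$(1-|x|^2-\varepsilon\varphi)I-\varepsilon G\succeq0. \tag{4.3}$$

Write $|x|^2+\varepsilon\varphi=|Hx|^2+\ell(x)$ with $\ell$ affine. The matrix in (4.3) is the Schur complement of the trailing diagonal blocks in

$$\begin{pmatrix}(1-\ell)I-\varepsilon L&(Hx)^T\otimes I&(\varepsilon B_1)^{1/2}&\cdots&(\varepsilon B_r)^{1/2}\\ Hx\otimes I&I&&&\\ (\varepsilon B_1)^{1/2}&&(1-c_1^Tx)I&&\\ \vdots&&&\ddots&\\ (\varepsilon B_r)^{1/2}&&&&(1-c_r^Tx)I\end{pmatrix}\succeq0. \tag{4.4}$$

For small $\varepsilon$, the leading $2\times2$ block submatrix forces $|x|<2$, where the trailing blocks are positive definite. Thus minimizing $x_d$ subject to (4.4) is a linear problem satisfying A2. It has the same coranks and types as (4.2), and no stationary point of corank zero.

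Problem (4.2) is a smooth perturbation of (4.1). Its points of positive corank have $\tau=\lambda_{\max}G(x)$, so they lie in a fixed compact set. Hence A1 holds for small $\varepsilon$. By Lemma 2.3, outside small fixed neighborhoods of the poles, its stationary points correspond to those of $G$ and have the same types.

It remains to examine the poles. We treat the south pole; the north pole is symmetric. Extend $y$ to a neighborhood in $\mathbb R^d$, where $Z$ and $\rho$ are already defined, and put

$$\xi=(y,Z),\qquad w=1-|x|^2-\varepsilon\psi(x).$$

For small $\varepsilon\ge0$, these are coordinates on a fixed neighborhood of the pole, centered at the pole and depending smoothly on $\varepsilon$. For $\varepsilon>0$, the constraint reads $Y:=wI-\varepsilon Z\succeq0$. It implies $w\ge0$, and the corank is constant along rays.

Write $x_d=F(\xi,w)$. The choice of $\varphi$ gives $\partial_\xi F(0,0)=0$ for every $\varepsilon$. At $\varepsilon=0$ we have $\partial_\xi^2F(0,0)\succ0$ and $\partial_wF(0,0)=\frac12$. Therefore, on a fixed neighborhood and for some fixed $\kappa>0$,

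$$\xi\cdot\partial_\xi F+w\,\partial_wF\ge\kappa\,(|\xi|^2+w)\qquad(w\ge0).$$

So the pole is the only stationary point there. At the pole, $\partial_YF$ is a positive multiple of $I$ and $\partial_y^2F\succ0$. Its type is thus $(a,0,0)$, as required. ∎

We next give two operations on good maps.

**Lemma 4.5** *Let $G$ be good.*

*(1) Assign to each stationary point of corank $k$ a pair $(p,q)$ with $p,q\ge1$ and $p+q=k$. There is a good map whose stationary points of corank $k$ have the assigned inertias and their former indices. The values at the poles and the types of higher corank are unchanged.*

*(2) If $G'$ is plain, there is a good map with the same coranks at the poles as $G$, whose stationary points correspond, with their types, to those of $G$ and $G'$ together.*

*Proof* (1) Near each of the points, precompose $G$ with the diffeomorphism

$$(y,Z)\mapsto\bigl(y,\ O(|y|^2+|Z|^2)Z\bigr).$$

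Here $O(\cdot)$ is a smooth path of rotations of the Euclidean space $\mathcal S_0^k$, equal to the identity outside a small neighborhood of zero. This fixes the points of corank at least $k$ and rotates the multiplier by $O(0)$. Since $\dim\mathcal S_0^k\ge2$, the nonzero multiplier can be rotated to any direction, and so to the assigned inertia. Now apply Lemma 4.3(3).

(2) By appending very negative constant diagonal entries, we may give the two maps the same size. Modifications supported in the corank-one region and taking values in $T_1$ affect neither transversality nor stationary points.

The points of corank at least two of $G'$ form a compact set which misses the poles and is a finite union of manifolds of dimension at most $d-3$. Its projection along meridians to the equator $S^{d-2}$ is a null set. Hence it misses some closed meridian. Precomposing with a map that collapses a thin disk around this meridian, we may make $G'$ constant near the meridian. The complement of the meridian is diffeomorphic to $\mathbb R^{d-2}\times(-1,1)$, with the height as last coordinate. In this chart, $G'$ is constant outside a compact set.

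Similarly, make $G$ constant near a nonpolar point of corank one. Since $T_1$ is open and connected, we can make the two constants agree on a smaller neighborhood. Choose a chart there with the height as last coordinate, and insert a scaled-down translate of $G'$. Positive scaling does not change types. ∎

Whenever $d_k\ge-1$, identify $\mathbb R^d$ with $\mathbb R^{d_k+1}\times\mathcal S_0^k$ and define $G_k(u,Z)=Z$ on $\Sigma$. This map is transversal, because the projection is onto $\mathcal S_0^k$ and each $T_j$ is invariant under positive scaling and addition of multiples of $I$.

**Lemma 4.6** *Let $2\le k\le K$.*

*(1) If $k$ and $d_k$ are even and $d_k\ge k$, there is a plain map whose counts vanish above level $k$ and have odd sum on level $k$.*

*(2) Let $\delta_{pq}$, for $p,q\ge1$ and $p+q=k$, be integers with even sum $\sigma$. Assume that $\sigma=0$ if $d_k$ is odd, and that all $\delta_{pq}\ge0$ if $d_k=0$. Then there is a plain map whose counts vanish above level $k$ and equal $\delta_{pq}$ on level $k$.*

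*Proof* (1) The number $d_{k+1}=d_k-k-1$ is odd and at least $-1$. Take $G_{k+1}$ with a generic point $(u_0,C)$ as north pole. By Lemma 4.3 the map is plain, and we may assume that $C$ has distinct nonzero eigenvalues.

The points of corank $k+1$ form the sphere $Z=0$ of dimension $d_{k+1}$. It is empty if $d_{k+1}=-1$. Otherwise it carries two stationary points, of indices $0$ and $d_{k+1}$, both with multiplier $-C$. Their contributions cancel.

The points of corank $k$ are given by

$$Z=r\bigl(I-(k+1)ee^T\bigr),\qquad r>0,\qquad|u|^2+k(k+1)r^2=1,$$

where $e$ is a unit vector up to sign. Their height is $u_0^Tu-(k+1)r\,e^TCe$. At a critical point, $e$ is an eigenvector of $C$. For each such $e$, the coefficient of $r$ is nonzero, so there is exactly one critical point on the open hemisphere of pairs $(u,r)$. There are thus $k+1$ stationary points of corank $k$, an odd number.

(2) Choose a closed hypersurface $N=\{g=0\}$ in $S^{d_k+1}$, with zero a regular value of $g$ and $\chi(N)=\sigma$, as follows.

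- If $d_k=0$, take $\sigma$ points.
- If $d_k$ is odd, take a union of small spheres.
- If $d_k>0$ is even, take a union of small spheres and boundaries of thickened figure eights, which have Euler characteristics $2$ and $-2$.

In the last two cases, take so many components that every Morse function on $N$ has at least $\sum|\delta_{pq}|$ critical points of each parity of index.

Let $\nu=\dim\mathcal S_0^k-1$, and write points of $\Sigma$ as $(u,w)\in\mathbb R^{d_k+2}\times\mathbb R^\nu$. Extend $g$ from $\{w=0\}$ to $\Sigma$, and put

$$G(u,w)=(g(u,w),w)\in\mathbb R\times\mathbb R^\nu\cong\mathcal S_0^k .$$

Zero is a regular value of $G$, with preimage $N$. After adding a small generic constant and applying a generic rotation, $G$ is plain and its set of corank $k$ is diffeomorphic to $N$. The signs of its stationary points of corank $k$ sum to $\chi(N)=\sigma$. These points can therefore be labeled so that their signed counts are $\delta_{pq}$. Apply Lemma 4.5(1). ∎

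The preceding lemmas lead to the main result.

**Theorem 4.1** *Let $d\ge1$. An integer array $(s_{pq})_{p+q\le K}$ is the array of signed counts of a linear semidefinite program of dimension $d$ satisfying A1–A3, for some matrix size $m$, if and only if it satisfies C1–C4.*

*Proof* Necessity is Lemma 4.1. If $d\le2$, then $K=1$ and C1 leaves only one array. It is realized by the unit ball, written as $\begin{pmatrix}1&x^T\\x&I\end{pmatrix}\succeq0$. So let $d\ge3$, and let $s$ satisfy C1–C4. By Lemma 4.4, it suffices to find a good $G$ with $s(G)=s$.

The map $G_{\max(a,b)}$ has at least two points of each corank from $1$ to $\max(a,b)$. Precompose it with a diffeomorphism of $\Sigma$ so that the south and north poles have coranks $a$ and $b$. Then apply Lemma 4.3(3) to obtain a good map $G$.

If $d_K=0$, this map has either no point of corank $K$ or exactly two. It has a nonpolar one only when exactly one of $a,b$ equals $K$. In that case C3 and C4 provide an entry $s_{pq}>0$ on level $K$ with $p,q\ge1$. Give the nonpolar point this inertia by Lemma 4.5(1).

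Now $\delta=s-s(G)$ vanishes when $pq=0$. If $d_K=0$, it is also nonnegative on level $K$. By Lemmas 4.4 and 4.1, $\delta$ satisfies C2 and C3, and this remains true whenever $G$ is replaced by another good map.

We treat $k=K,K-1,\dots,2$ in turn. Suppose that $\delta$ vanishes above level $k$, and let $\sigma$ be its sum on level $k$.

*Case A: $\sigma$ is even.* By Lemma 4.2, $\sigma=0$ if $d_k$ is odd. So level $k$ of $\delta$ satisfies the hypotheses of Lemma 4.6(2). Insert the resulting plain map into $G$ by Lemma 4.5(2). The new $\delta$ vanishes on all levels at least $k$.

*Case B: $\sigma$ is odd.* By Lemma 4.2, both $k$ and $d_k$ are even. Moreover $d_k\ge k$: this follows from $d_{k+1}\ge0$ if $k<K$, and from C3 if $k=K$. Insert the map of Lemma 4.6(1). The new $\delta$ still vanishes above level $k$ and has even sum on level $k$. Since $d_k>0$, no nonnegativity is required, and Case A applies.

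The insertions do not change entries with $pq=0$. At the end, $\delta$ vanishes on all levels at least two and whenever $pq=0$. Hence $\delta=0$. ∎

## 5 Examples

**I. The eigenvalue problem.** Let $\Omega=\{X\succeq0:\operatorname{Tr}X=1\}$ and $f=\langle C,X\rangle$, where $C$ has distinct eigenvalues. The stationary points are the $m$ eigenprojectors of $C$, of types $(m-1-q,q,q)$. For $j<m$, the projection $\Omega_j\to\mathrm{Gr}_j(\mathbb R^m)$ has convex fibers and a continuous section, so it is a homotopy equivalence. At $t=1$, the left side of (3.2) is

$$\sum_q\binom{m-1-q}{m-1-j}=\binom mj=P_1(\Omega_j).$$

Thus every $R_j$ vanishes, and all the inequalities of Theorem 3.1 are attained simultaneously.

**II. Low dimensions.** For $d=3$, C2 follows from C1, and C3 says that the number of points of corank two is even, in agreement with [12–14]. For $d=6$, consider linear problems whose minimizer and maximizer have corank one. By Theorem 4.1, the remaining signed counts are exactly the integer triples with

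$$s_{21}\ge0,\qquad s_{12}\ge0,\qquad s_{21}-s_{12}=2s_{11}.$$

**III. The nearest correlation matrix problem.** Up to an affine change of variables, this test problem of [1] has the feasible set

$$\Omega=\{X\succeq0:X_{aa}=1,\ a=1,\dots,m\},\qquad m\ge2.$$

Assumption A1 holds, because a diagonal $\Lambda$ with $\Lambda X=0$ is zero.

To compute $E_\Omega$, take $f=-2\sum_{a\ge2}X_{1a}$, and write $X$ as the Gram matrix of unit vectors $u_a$. Stationarity gives $\Lambda_{aa}u_a=u_1$ for $a\ge2$. Hence the stationary points are the matrices $\eta\eta^T$ with $\eta\in\{\pm1\}^m$ and $\eta_1=1$. Their multipliers are

$$\Lambda=\sum_{a\ge2}\eta_a(e_a-\eta_ae_1)(e_a-\eta_ae_1)^T .$$

Since $d_{m-1}=0$, exactly $\binom{m-1}q$ of them have type $(m-1-q,q,0)$. Put $z=\cos\theta$ in (3.3), and separate even and odd $q$. This gives

$$E_\Omega(\cos\theta)=\cos\bigl((m-1)\theta\bigr)-\tan\frac\theta2\,\sin\bigl((m-1)\theta\bigr)=\frac{\cos\bigl((m-\frac12)\theta\bigr)}{\cos(\theta/2)} .$$

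Thus, for every smooth objective satisfying A3 on the correlation matrices, $\sum s_{pq}z^p\phi_q(z)$ is the Chebyshev polynomial of the third kind of degree $m-1$.

In particular, let $f=\frac12\|X-A\|_F^2$ with $|A_{ab}|<1$ for $a\ne b$, the range of data tested in [1]. By Lemma 2.2, A3 holds for almost every such $A$. At $X=\eta\eta^T$, the multiplier is congruent to minus the Laplacian of the complete graph with positive weights $1-\eta_a\eta_bA_{ab}$. So all $2^{m-1}$ rank-one points have type $(0,m-1,0)$. Since $E_\Omega=2^{m-1}z^{m-1}-2^{m-2}z^{m-2}+\cdots$, identity (3.3) shows that the signs of the rank-two stationary points sum to $(-2)^{m-2}$. There are therefore at least $3\cdot2^{m-2}$ stationary points, although the problem is strictly convex and has only one KKT point.

## 6 Concluding remarks

Under A1–A3, the stationary points of an NLSDP satisfy Morse inequalities organized by multiplier inertia. We have characterized their signed counts both on a fixed feasible set and over all linear problems of a fixed dimension.

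The results concern the existence of stationary points, and do not say which of them an algorithm approaches. They are analogues of the results for simple polytopes and do not contain them, since a diagonal constraint with two active entries violates A1. The construction in Section 4 gives no bound on the matrix size. We leave open the classification for fixed $m$ and the classification of unsigned counts.

## References

1. Li, JL, Yang, ZP, Jian, JB: A globally convergent QP-free algorithm for nonlinear semidefinite programming. J. Inequal. Appl. **2017** (2017)
2. Panier, ER, Tits, AL, Herskovits, JN: A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. SIAM J. Control Optim. **26**, 788-811 (1988)
3. Aroztegui, M, Herskovits, J, Roche, JR, Bazán, E: A feasible direction interior point algorithm for nonlinear semidefinite programming. Struct. Multidiscip. Optim. **50**, 1019-1035 (2014)
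4. Ziegler, GM: Lectures on Polytopes. Springer, New York (1995)
5. Billera, LJ, Lee, CW: A proof of the sufficiency of McMullen's conditions for f-vectors of simplicial convex polytopes. J. Comb. Theory, Ser. A **31**, 237-255 (1981)
6. Stanley, RP: The number of faces of a simplicial convex polytope. Adv. Math. **35**, 236-238 (1980)
7. Jongen, HT, Jonker, P, Twilt, F: Nonlinear Optimization in Finite Dimensions. Kluwer Academic, Dordrecht (2000)
8. Goresky, M, MacPherson, R: Stratified Morse Theory. Springer, Berlin (1988)
9. Berkolaiko, G, Zelenko, I: Morse inequalities for ordered eigenvalues of generic families of self-adjoint matrices. Invent. Math. **238**, 283-330 (2024)
10. Dorsch, D, Gómez, W, Shikhman, V: Sufficient optimality conditions hold for almost all nonlinear semidefinite programs. Math. Program. **158**, 77-97 (2016)
11. Nie, J, Ranestad, K, Sturmfels, B: The algebraic degree of semidefinite programming. Math. Program. **122**, 379-405 (2010)
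12. Degtyarev, A, Itenberg, I: On real determinantal quartics. In: Proceedings of the Gökova Geometry-Topology Conference 2010. International Press, Somerville (2011)
13. Ottem, JC, Ranestad, K, Sturmfels, B, Vinzant, C: Quartic spectrahedra. Math. Program. **151**, 585-612 (2015)
14. Brysiewicz, T, Kozhasov, K, Kummer, M: Nodes on quintic spectrahedra. Le Matematiche **76** (2021)
15. Shapiro, A: First and second order analysis of nonlinear semidefinite programs. Math. Program. **77**, 301-320 (1997)
16. Milnor, JW, Stasheff, JD: Characteristic Classes. Princeton University Press, Princeton (1974)
17. Kac, V, Cheung, P: Quantum Calculus. Springer, New York (2002)
18. Agrachev, AA: Spaces of symmetric operators with multiple ground states. Funct. Anal. Appl. **45** (2011)
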